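# A Short Proof that Single-variable Interventions Identify Joint Nonlinear Effects under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Saengkyongam and Silva (2020) that joint interventional effects are identifiable from observational data and single-variable interventions in confounded additive Gaussian noise models. The proof considers the difference between two candidate outcome functions and removes its arguments one at a time, in reverse causal order. It recovers no treatment mechanism and no covariance, and it does not use the observational distribution. The same argument covers non-Gaussian noise and discrete treatments under an overlap condition. We also determine exactly which singular covariance matrices the theorem allows.

## 1 MOTIVATION & CONTRIBUTION

An experimenter can often manipulate each of several treatments separately, but cannot afford to try their combinations. When the treatments interact and share hidden causes with the outcome, it is not obvious that the separate experiments determine the joint effect. Saengkyongam and Silva (2020, Theorem 1) showed that they do if the noise is additive and jointly Gaussian.

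Their proof computes the confounding bias of the observational regression and subtracts it. For two treatments, it recovers the mechanism linking the treatments, the covariance matrix of the treatment noise, and the two covariances with the outcome noise. These are combined through the Gaussian conditioning formula. An induction in their supplementary material handles more treatments.

The bias need not be computed. It is enough to know which treatments it can depend on.

**Example 1.** Suppose that $X_1$ precedes $X_2$ and that $Y=f_Y(X_1,X_2)+U_Y$, where $U_Y$ has mean zero. The experiment on $X_2$ reveals
$$
\mathbb E[Y\mid X_1=x_1,\ do(X_2=x_2)]=f_Y(x_1,x_2)+\mathbb E[U_Y\mid X_1=x_1].
$$
Two candidates for $f_Y$ can therefore differ only by a function $g(x_1)$. Under $do(X_1=x_1)$, their residuals differ by the constant $g(x_1)$. Both residuals have mean zero, so $g=0$.

**Contribution:** We show that this argument proves the theorem for any number of treatments. The complete proof is in Section 5.2. Section 5.3 draws two consequences: a version without Gaussianity and an explicit formula for the joint effect.

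Like the original proof, the short proof takes the covariance matrix of the treatment noise to be invertible. The original statement allows an arbitrary covariance matrix, so we settle the singular cases too. The statement is false when the rank drops by two or more (Section 4) and true when it drops by one (Appendix). The short proof depends on neither result.

## 2 BACKGROUND & RELATED WORK

### 2.1 BACKGROUND

**Structural Causal Models:** An acyclic structural causal model (SCM) computes each variable from earlier variables and noise (Pearl, 2009). Dependence among the noise variables represents hidden confounding. The intervention $do(X_k=t)$ replaces the equation for $X_k$ by $X_k=t$, and changes neither the other equations nor the noise distribution.

**Two Elementary Facts:** First, if $A$ is integrable and $T$ is independent of the pair $(A,B)$, then $\mathbb E[A\mid B,T]=\mathbb E[A\mid B]$.

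Second, call a map of $\mathbb R^K$ a *shear* if it shifts each coordinate by a Borel function of the earlier coordinates. Solving coordinate by coordinate shows that a shear has an inverse, which is again a shear. By Fubini's theorem and translation invariance, shears preserve Lebesgue measure.

### 2.2 RELATED WORK

**Confounded Additive Noise Models:** The proof of Saengkyongam and Silva (2020) is the only earlier proof of their theorem that we know. The displayed identity in Example 1 appears in their base case, where it serves to recover a covariance. Jeunen et al. (2022) and Elahi et al. (2024) study the converse task of passing from joint interventions to smaller ones. They also proceed by recovering mechanisms and Gaussian covariances.

**Combining Experiments:** Kekić et al. (2025) allow general noise, but require the outcome to be a sum of terms, one for each treatment and its own confounder. Jung et al. (2023) rely on graphical conditions, and Bravo-Hermsdorff et al. (2023) on a factorization across regimes. The theorem considered here restricts neither the interactions nor the pattern of confounding.

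**Residual Methods:** Two ideas in our proof have clear precedents. Roquero Gimenez and Rothenhäusler (2022) identify joint effects by combining the constraints that different experiments impose on the outcome residual. As we recall their work, it also exploits the causal order, and its nonlinear extension backfits a sum of functions of jointly randomized variables. Removing treatment effects from last to first is familiar from structural nested mean models (Robins, 1994; Vansteelandt and Joffe, 2014). Equation (2) below has the form of the moment condition used there under sequential randomization.

What we add is the observation that each stage of this backward argument can use a different experiment. Conditioning on the randomized treatment together with all its confounded predecessors then identifies arbitrary interactions.

## 3 PROBLEM SETTING

Write $\mathbf X^k=(X_1,\dots,X_k)$ and $\mathbf X=\mathbf X^K$, with $\mathbf X^0$ empty. A model $\mathcal M$ is given by
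$$
\begin{aligned}
X_k&=f_k(\mathbf X^{k-1})+U_k,\qquad k=1,\dots,K,\\
Y&=f_Y(\mathbf X)+U_Y,
\end{aligned}\tag{1}
$$
where the functions are Borel measurable and $\mathbf U=(U_1,\dots,U_K,U_Y)\sim\mathcal N(\mathbf 0,\Sigma)$. Let $\Sigma_X$ be the covariance matrix of $\mathbf U_X=(U_1,\dots,U_K)$. The target is the joint effect
$$
\mathbb E[Y\mid do(\mathbf X=\mathbf x)]=f_Y(\mathbf x).
$$

We know the observational law $P_0$ of $(\mathbf X,Y)$ and its law under each $do(X_k=t)$. Averaging the latter over $t\sim\mathcal N(0,1)$ gives a known law $P_k$, with expectation $\mathbb E_k$. This is the law under $do(X_k=T)$, where $T$ is standard normal and independent of $\mathbf U$. Any other positive density for $T$ would serve equally well.

The joint effect is *identifiable* if every model $\tilde{\mathcal M}$ of the form (1) with the same known laws has $\tilde f_Y=f_Y$ Lebesgue-almost everywhere (a.e.). For continuous outcome functions, this is equality at every point. Without such regularity the qualifier is unavoidable: if $K\ge2$ and $\Sigma_X$ is invertible, changing $f_Y$ at one point changes none of the known laws.

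## 4 UNIDENTIFIABILITY UNDER DEGENERATE NOISE

Some condition on $\Sigma_X$ is necessary. Let $K=3$ and $X_k=U_k=Z$ for each $k$, where $Z$ is standard normal. The outcome equations
$$
Y=\operatorname{median}(X_1,X_2,X_3)+0\qquad\text{and}\qquad Y=0+Z
$$
both have the form (1). Changing one of three equal numbers does not move their median, so the two models have the same known laws. Their joint effects are $\operatorname{median}(\mathbf x)$ and $0$.

For the general statement, let $V_0$ be the column space of $\Sigma_X$. Put $V_k=V_0+\mathbb R e_k$, where $e_k$ is the $k$th coordinate vector, and define the shear
$$
w(\mathbf x)=\big(x_j-f_j(\mathbf x^{j-1})\big)_{j=1}^K.
$$

**Proposition 1 (Unidentifiability at low rank).** *If $\operatorname{rank}\Sigma_X\le K-2$, the joint effect is not identifiable.*

*Proof.* Without intervention, $w(\mathbf X)=\mathbf U_X\in V_0$ almost surely. Under $do(X_k=t)$, the vector $w(\mathbf X)$ differs from $\mathbf U_X$ only in coordinate $k$, so it lies in $V_k$. Adding
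$$
h(\mathbf x)=\min_{1\le k\le K}\operatorname{dist}\big(w(\mathbf x),V_k\big)
$$
to $f_Y$ therefore changes none of the known laws. Each $V_k$ is a proper subspace, so $h>0$ a.e. ∎

Assuming continuous mechanisms does not help, since $h$ is then continuous.

## 5 PROPOSED APPROACH

### 5.1 MAIN ASSUMPTIONS

1. (Model) The data come from (1), and the order of the treatments is known.
2. (Nondegeneracy) The matrix $\Sigma_X$ is invertible.

Assumption 2 is implicit in the original proof, whose conditioning formula contains $\Sigma_X^{-1}$. The full matrix $\Sigma$ may be singular. We impose no smoothness or growth condition on the mechanisms.

### 5.2 MODEL IDENTIFICATION

**Theorem 1 (Identifiability of the joint effect; Saengkyongam and Silva, 2020).** *Under Assumptions 1 and 2, the joint effect is identifiable for every number $K$ of treatments.*

We prove slightly more, since only $P_1,\dots,P_K$ are used.

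*Proof.* Under $P_k$, the vector $\mathbf X$ is a shear of $(U_1,\dots,U_{k-1},T,U_{k+1},\dots,U_K)$, so it has a positive density on $\mathbb R^K$. For functions of $\mathbf X$, equality $P_k$-almost surely is therefore the same as equality a.e.

Under $P_k$, the residual $Y-f_Y(\mathbf X)=U_Y$ and the predecessors $\mathbf X^{k-1}$ are functions of $\mathbf U$, while $X_k=T$ is independent of $\mathbf U$. Hence
$$
\mathbb E_k\big[Y-f_Y(\mathbf X)\mid \mathbf X^k\big]=\mathbb E_k\big[Y-f_Y(\mathbf X)\mid \mathbf X^{k-1}\big].\tag{2}
$$
If $\tilde{\mathcal M}$ has the same laws $P_k$, then (2) holds for $\tilde f_Y$ too. Both residuals are integrable, so we may subtract. With $g=f_Y-\tilde f_Y$, we obtain
$$
\mathbb E_k\big[g(\mathbf X)\mid \mathbf X^k\big]=\mathbb E_k\big[g(\mathbf X)\mid \mathbf X^{k-1}\big].\tag{3}
$$

If $g$ is a.e. a function of $\mathbf x^k$, the left side of (3) is $g(\mathbf X)$, so $g$ is a.e. a function of $\mathbf x^{k-1}$. Applying this for $k=K,K-1,\dots,1$ shows that $g$ is a.e. constant. The constant is zero because both residuals have mean zero. ∎

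### 5.3 TWO CONSEQUENCES

The proof used the additive Gaussian form of the treatment equations only in its first paragraph, to show that the experiments have the same null sets. Of the outcome noise it used only integrability and mean zero. The remaining paragraphs therefore prove the following statement as they stand.

**Corollary 1 (General noise and treatments).** *Let $X_k=f_k(\mathbf X^{k-1},U_k)$ and $Y=f_Y(\mathbf X)+U_Y$, where $\mathbf U$ has any joint law such that $U_Y$ is integrable with mean zero. Let $P_k$ arise from drawing $X_k$ independently of $\mathbf U$. If the laws of $\mathbf X$ under $P_1,\dots,P_K$ have the same null sets, then $P_1,\dots,P_K$ determine $f_Y$ outside such a null set.*

For treatments with finitely many levels, the condition holds if every combination of levels has positive probability under each $P_k$. Subject to this overlap, Corollary 1 gives the extension to non-Gaussian noise and discrete treatments that Saengkyongam and Silva (2020, Section 5.1) left for future work.

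The argument can also be run constructively, as $K$ successive regressions.

**Corollary 2 (Identification formula).** *In the setting of Theorem 1 or Corollary 1, put $F_K=0$ and*
$$
F_{k-1}(\mathbf x)=F_k(\mathbf x)+\mathbb E_k\big[Y-F_k(\mathbf X)\mid \mathbf X^k=\mathbf x^k\big],\qquad k=K,\dots,1,
$$
*where each conditional expectation is the mean of the conditional distribution. Then $F_0=f_Y$ outside a null set.*

*Proof.* All equalities are taken outside the common null sets. Suppose that $f_Y-F_k$ is a function of $\mathbf x^k$, as it is for $k=K$. Under $P_k$,
$$
Y-F_k(\mathbf X)=(f_Y-F_k)(\mathbf X)+U_Y
$$
is a function of $\mathbf X^k$ plus an integrable variable. Its conditional mean therefore exists, and (2) gives
$$
F_{k-1}(\mathbf x)=f_Y(\mathbf x)+\mathbb E_k\big[U_Y\mid\mathbf X^{k-1}=\mathbf x^{k-1}\big].
$$
Thus $f_Y-F_{k-1}$ is a function of $\mathbf x^{k-1}$. At $k=1$ the last term is $\mathbb E[U_Y]=0$. ∎

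## 6 DISCUSSION

The original proof reconstructs the treatment mechanisms and the noise covariances in order to reach $f_Y$. The proof above replaces that reconstruction by one identity, used once per experiment. It also shows which assumptions do the work: additive outcome noise, a known causal order, and overlap between the experiments.

Our results concern population distributions. We have not studied how estimation errors accumulate in Corollary 2. When the Gaussian model is correct, the pooled likelihood of Saengkyongam and Silva (2020) uses more information and may well be more efficient.

## APPENDIX: THE REMAINING SINGULAR CASE

Theorem 1 and Proposition 1 leave only the case $\operatorname{rank}\Sigma_X=K-1$. Here the inverse in the original proof does not exist, and the experiments need not have the same null sets. We use a separate argument, which does rely on Gaussianity and on $P_0$.

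**Proposition 2 (Exact range of validity).** *In model (1), the joint effect is identifiable if and only if $\operatorname{rank}\Sigma_X\ge K-1$.*

*Proof.* Necessity is Proposition 1. For sufficiency, let $\tilde{\mathcal M}$ be any model of the form (1) with the same $P_0,\dots,P_K$, and put $g=f_Y-\tilde f_Y$. We show by induction on $K\ge0$ that $g(\mathbf X)=0$ almost surely under each of these laws. For $K=0$, both outcome functions equal the constant $\mathbb E_0[Y]$.

Let $K\ge1$, and take $w$ and $V_k$ from Section 4. Write $\mathbf U_{-k}$ for $\mathbf U_X$ with coordinate $k$ deleted, and similarly for other vectors. For $k=0$ nothing is deleted.

*The models share their treatment residuals.* Every principal submatrix of $\Sigma_X$ has nullity at most one, because its null vectors, padded with zeros, are null vectors of the positive semidefinite matrix $\Sigma_X$. The induction hypothesis therefore applies to the outcome $X_j$ with treatments $\mathbf X^{j-1}$. It gives $f_j(\mathbf X^{j-1})=\tilde f_j(\mathbf X^{j-1})$ almost surely under $P_0,\dots,P_{j-1}$. The same holds under $P_k$ for $k\ge j$, where $\mathbf X^{j-1}$ has its observational law. Hence $\mathbf W=w(\mathbf X)$ is the vector of treatment residuals for both models in every regime. In particular, $\tilde\Sigma_X=\Sigma_X$.

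*Under $P_k$, the law of $\mathbf W$ is equivalent to Lebesgue measure on $V_k$.* For $k=0$ this law is $\mathcal N(\mathbf 0,\Sigma_X)$. For $k\ge1$, the vector $\mathbf W_{-k}=\mathbf U_{-k}$ has a positive density on the image of $V_0$ under deletion of coordinate $k$. Given this vector, $W_k=T-f_k(\mathbf X^{k-1})$ has a positive density on $\mathbb R$. The product of these two spaces is $V_k$.

*In each regime, $g(\mathbf X)$ is linear in $\mathbf W$.* The noise is centered Gaussian, so we may choose a linear version of
$$
\ell_k(\mathbf u)=\mathbb E[\tilde U_Y\mid\tilde{\mathbf U}_{-k}=\mathbf u_{-k}]-\mathbb E[U_Y\mid\mathbf U_{-k}=\mathbf u_{-k}].
$$
For $k\ge1$ it satisfies $\ell_k(e_k)=0$. Under $P_k$, conditioning on $\mathbf X$ is the same as conditioning on $(\mathbf U_{-k},T)$, or on $\mathbf U_X$ if $k=0$. The corresponding statement holds in $\tilde{\mathcal M}$. Conditioning the difference of the two outcome residuals on $\mathbf X$ thus gives
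$$
g(\mathbf X)=\ell_k(\mathbf W)\qquad P_k\text{-almost surely}.\tag{4}
$$
If $V_j=V_k$, it follows that $\ell_j$ and $\ell_k$ agree almost everywhere on this subspace, and hence on all of it.

*The linear functions vanish.* By the rank condition, each $V_k$ is either $V_0$ or $\mathbb R^K$, and $V_m=\mathbb R^K$ for some $m\ge1$. We claim that $\ell_m=\ell_0$ on $V_0$. If $V_0=\mathbb R^K$, this was just shown. Otherwise $e_m\notin V_0$, so deleting coordinate $m$ is injective on $V_0$. Conditioning on $\mathbf U_{-m}$ is then the same as conditioning on $\mathbf U_X$, and likewise in $\tilde{\mathcal M}$. This proves the claim.

Consequently $\ell_k=\ell_m$ on $V_k$ for every $k\ge0$. For $k\ge1$ we have $e_k\in V_k$, so $\ell_m(e_k)=\ell_k(e_k)=0$. Thus $\ell_m=0$, each $\ell_k$ vanishes on $V_k$, and (4) completes the induction.

Finally, $V_m=\mathbb R^K$ and $w$ is a shear, so the law of $\mathbf X$ under $P_m$ is equivalent to Lebesgue measure. Hence $g=0$ a.e. ∎
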